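# Confidence Bounds without Drift Amplification for Non-stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for non-stationary linear bandits were first analyzed through a lemma saying that drift biases the least squares estimate by at most the path-length. Zhao, Zhang, Jiang and Zhou showed that its proof fails, because drift can be amplified by a factor of order $\sqrt H$ over $H$ rounds. We determine when a different estimator can recover the lemma.

For the Euclidean path-length, we give a one-pass estimator whose error is at most $1+\epsilon$ times the path-length plus an observable width. The widths sum to the same order as in the stationary problem, even when arms and parameters are chosen adaptively.

This guarantee depends on Euclidean geometry. For a norm at Banach–Mazur distance $\Delta$ from Euclidean space, the least amplification compatible with stationary widths lies between $\sqrt\Delta$ and $\Delta$, and it is $\Delta$ for every $\ell_q$ norm, all up to logarithms. For the variation of the mean rewards, amplification well below $\sqrt d$ can force the total width to be linear in $H$.

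As applications, we obtain deterministic algorithms with dynamic regret $\tilde O(d^{2/3}T^{2/3}P_T^{1/3}+d\sqrt T)$ for linear and generalized linear bandits with changing arm sets, and for linear mixture MDPs.

## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an arm $X_t\in\mathbb R^d$ and receives a noisy reward whose mean is linear in the arm. Optimistic algorithms rest on two facts about ridge regression (Abbasi-Yadkori et al., 2011). The error at any arm is at most a width that the learner can compute, and the widths of the played arms sum to $\tilde O(d\sqrt H)$ over $H$ rounds. The same two facts support much of the theory of generalized linear bandits and of reinforcement learning with linear features.

Cheung et al. (2019) let the parameter $\theta_t$ move. They measured its movement by the path-length $P_t=\sum_{s<t}\|\theta_{s+1}-\theta_s\|_2$ and studied, for arm sets $\mathcal X_t$, the dynamic regret

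$$\text{D-Regret}_T=\sum_{t=1}^T\Big(\sup_{x\in\mathcal X_t}\langle x,\theta_t\rangle-\langle X_t,\theta_t\rangle\Big).\tag{1}$$

They proved a lower bound of $\Omega(d^{2/3}T^{2/3}P_T^{1/3})$. To match it by optimism, one wants a drifting version of the two facts: an estimate $\hat\mu_t(x)$ and a width $w_t(x)$ such that

$$|\hat\mu_t(x)-\langle x,\theta_t\rangle|\le A\,P_t+w_t(x),\qquad \sum_{t\le H}w_t(X_t)=\tilde O(d\sqrt H).\tag{2}$$

We call $A$ the *amplification*. Restarting every $H$ rounds turns (2) into regret $\tilde O(AHP_T+dT/\sqrt H)$, so a constant $A$ gives the optimal rate.

Several early papers relied on least squares satisfying (2) with $A=1$ (Cheung et al., 2019; Russac et al., 2019; Kim and Tewari, 2020). Zhao et al. (2021) located the error in the argument. They showed that a matrix norm it bounds by $1$ can be $\Omega(\sqrt H)$, and they proved (2) with $A=O(\sqrt{dH})$. This weakened the regret exponent from $2/3$ to $3/4$. Later work regained $2/3$ by other routes, but left open the statistical question behind the error: **how much must a confidence bound amplify drift?**

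We answer this question over all estimators.

- **For the Euclidean path-length, amplification $1+\epsilon$ is attainable** (Theorem 1). The factor involves neither the dimension nor a logarithm, and no factor below $1$ is possible. The estimator needs no knowledge of the drift and stores no past data. It also covers generalized linear models.
- **Only nearly Euclidean norms allow this** (Theorem 2). With stationary widths, polylogarithmic amplification is attainable if and only if the norm is within polylogarithmic distance of a Euclidean norm. For $\ell_q$ the right factor is $\tilde\Theta(d^{|1/2-1/q|})$.
- **For the variation of the mean rewards, the worst-case factor is $\tilde\Theta(\sqrt d)$** (Theorem 3). Below it, even a total width of $o(H)$ can be impossible.

Theorems 4 and 5 give the consequences for bandits and MDPs. Section 2 reviews earlier work, Section 3 states the results, Section 4 proves them, and Section 5 concludes. Appendix A records the tools we cite.

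## 2 Related Work

**Non-stationary linear bandits.** The gap in the bias bound was also discussed by Touati and Vincent (2020) and Faury et al. (2021). Cheung et al. (2022) recover the bound when the arms lie along orthogonal directions. Without that restriction, the refined weighted analysis of Wang et al. (2023) gives $\tilde O(d^{3/4}T^{3/4}P_T^{1/4})$, and Wang et al. (2026) extend it to MDPs.

For a fixed arm set, the exponent $2/3$ is attained by restarting an adversarial bandit algorithm (Cheung et al., 2022, Remark 4). Wei and Luo (2021) attain it without knowing $P_T$.

The closest work is Hu et al. (2026), who treat drift as misspecification. For changing arm sets and an oblivious parameter path, their randomized algorithm has expected regret $\tilde O(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$. The extra $d^{1/6}$ arises because misspecification is amplified by $\sqrt d$, which is unavoidable for general misspecification (Du et al., 2020; Lattimore et al., 2020). Our results show that confidence bounds escape this factor for Euclidean drift, but not for reward variation. Sahu and Wells (2026) study confidence intervals under drift in multi-armed bandits.

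**Ideas we borrow.** Keeping the covariance of recursive least squares bounded below is a classical device in tracking (Parkum et al., 1992; Moroshko et al., 2015). The particular term that we add appears in the representation of normalized least mean squares as a Kalman filter (Ljung and Gunnarsson, 1990). Sorting samples into accuracy levels goes back to Auer (2002) and Chu et al. (2011); see also He et al. (2021) and Takemura et al. (2021). Our noise bound adapts the method of mixtures used by Abbasi-Yadkori et al. (2011). Our lower bounds use nearly orthogonal vectors, as do Du et al. (2020).

## 3 Our Results

Throughout, $c$ and $C$ denote positive universal constants, $\tilde O$ hides logarithms, and $\|v\|_G^2=v^\top Gv$.

### 3.1 Problem Setup

**Setting.** We first consider one epoch of $H$ rounds. Let $\mathcal X$ be a subset of the Euclidean unit ball. In round $t$, the learner observes an arm $X_t\in\mathcal X$ and the reward

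$$r_t=g(\langle X_t,\theta_t\rangle)+\eta_t.$$

The link $g:\mathbb R\to\mathbb R$ is known and continuous, with $g(a)-g(b)\ge a-b$ whenever $a\ge b$. The linear model has $g(a)=a$. We call $X_1,\dots,X_H$ the *design*.

**Assumptions.** There is a filtration for which $X_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable and $\eta_t$ is $\mathcal F_t$-measurable. For some $R>0$ and all $z\in\mathbb R$,

$$\mathbb E[e^{z\eta_t}\mid\mathcal F_{t-1}]\le e^{z^2R^2/2}.$$

In particular, $\theta_t$ may depend on the past and on the current arm. We assume $\|\theta_t\|_2\le S$ for some $S\ge1$, and $|\langle x,\theta_t\rangle|\le1$ for all $x\in\mathcal X$.

### 3.2 The FlooredLS Estimator

Least squares becomes very certain in the directions it sees often. It then explains a small drift in such a direction by a large change in a poorly observed one. We prevent this by putting a floor under its covariance.

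**One filter.** A filter with floor $\rho\in(0,1]$ holds a pair $(\hat\theta,\Sigma)$, initially $(0,S^2I)$. To update it with a sample $(X,r)$, put $s=X^\top\Sigma X$. Let $\alpha$ be the unique solution of $\alpha+g(\langle X,\hat\theta\rangle+\alpha s)=r$, and set

$$\hat\theta'=\hat\theta+\alpha\Sigma X,\qquad
\Sigma'=\Sigma-\frac{\Sigma XX^\top\Sigma}{1+s}+\frac{\rho^2XX^\top}{1+\rho\|X\|_2^2}.\tag{3}$$

For the linear link, this is recursive least squares except for the last term. That term keeps $\Sigma\succeq\rho I$. It acts only along $X$, which is why its cost will not grow with $d$.

**Choosing the floor.** Fix $\epsilon\in(0,1]$. A filter *covers* $x$ if $x^\top\Sigma x\le(1+\epsilon)^2\rho$. We run filters $j=0,\dots,J$ with floors $\rho_j=4^{-j}$, where $J=\lceil\log_4H\rceil$.

The *level* of $x$ is the largest $j$ such that all of the filters $0,\dots,j$ cover $x$. It is $-1$ if filter $0$ does not cover $x$.

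> **Algorithm 1: FlooredLS** (inputs $H,S,\epsilon$ and a radius $\beta\ge1$)
>
> For $t=1,\dots,H$:
> 1. For a query $x$ of level $j$, report $\hat\mu_t(x)=\langle x,\hat\theta^{(j)}\rangle$ and $w_t(x)=2^{1-j}\beta$, where $\hat\theta^{(-1)}=0$.
> 2. Observe $(X_t,r_t)$. If $X_t$ has level $j<J$, update filter $j+1$ by (3).

The algorithm stores $O(d^2\log H)$ numbers. A query or an update takes $O(d^2\log H)$ operations, plus one scalar equation for a nonlinear link.

### 3.3 Theoretical Guarantees

**Theorem 1.** *Let $\delta\in(0,1)$ and $\Gamma=d\log(1+S^2H/d)$.*

*(a) Take $\beta=1+R\sqrt{3\Gamma/\epsilon+2\log((J+1)/\delta)}$. With probability at least $1-\delta$, for all $t\le H$ and all $x\in\mathcal X$,*

$$|\hat\mu_t(x)-\langle x,\theta_t\rangle|\le(1+\epsilon)P_t+w_t(x).\tag{4}$$

*(b) For every design, every radius $\beta$ and every $u>0$,*

$$\#\{t:w_t(X_t)\ge u\}\le\frac{44\beta^2\Gamma}{\epsilon u^2},\qquad
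\sum_{t\le H}w_t(X_t)\le14\beta\sqrt{\Gamma H/\epsilon}.\tag{5}$$

*In (5), the $d$ in $\Gamma$ may be replaced by the rank $d_0\ge1$ of the design.*

*(c) If the link is linear and the design is deterministic, take instead $\beta=1+R\sqrt{2\log(2H/\delta)}$. Then with probability at least $1-\delta$, (4) holds at $x=X_t$ for all $t\le H$.*

**Remark 1.** For fixed $\epsilon$, parts (a) and (b) give (2) with $A=1+\epsilon$. The total width has the same order as that of stationary ridge regression, logarithms included. A factor $A<1$ would force constant widths, since a jump of $\theta_t$ in the current round cannot be observed. Changing the width is also necessary: no estimator achieves constant amplification with the usual least squares width (Section 4.3).

### 3.4 Other Measures of Non-stationarity

Now measure drift in an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Its *Banach–Mazur distance* $\Delta$ from Euclidean space is the least number for which, after a linear change of coordinates,

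$$\|\theta\|\le\|\theta\|_2\le\Delta\|\theta\|,\qquad\text{equivalently}\qquad\|x\|_2\le\|x\|_*\le\Delta\|x\|_2.\tag{6}$$

John's theorem gives $\Delta\le\sqrt d$.

Our lower bounds hold in an easy version of the problem. The link is linear, the noise is independent $N(0,1)$, and the design is deterministic, known in advance, and contained in the dual unit ball.

A *rule* computes numbers $\hat\mu_t$ and $w_t\ge0$ from the design, the earlier rewards and private randomness. It has *amplification* $A$ if, for every deterministic path with $\|\theta_s\|\le1$ and every $t$,

$$\Pr\Big(|\hat\mu_t-\langle X_t,\theta_t\rangle|\le A\sum_{s<t}\|\theta_{s+1}-\theta_s\|+w_t\Big)\ge0.9.$$

Its *total width* $W$ is $\mathbb E\sum_{t\le H}w_t$ when all parameters are zero.

**Theorem 2.** *Fix any norm on $\mathbb R^d$.*

*(a) For every $\epsilon\in(0,1]$ and every design of rank $d_0\ge1$, some rule has amplification $(1+\epsilon)\Delta$ and $W\le C\sqrt{d_0H/\epsilon}\,\log(2dH)$.*

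*(b) For every $A\ge1$ and $H\ge d^3$, there is a design of some rank $d_0\ge1$ on which every rule with amplification $A$ has*

$$W\ge\frac{c\sqrt\Delta}{A\log^3(2d)}\sqrt{d_0H}.$$

*For the $\ell_q$ norm, $1\le q\le\infty$, the factor $\sqrt\Delta$ can be replaced by $\Delta=d^{|1/2-1/q|}$.*

**Remark 2.** Suppose that we insist on the stationary total width $\tilde O(\sqrt{d_0H})$ for all designs. Taking $H=d^3$ shows that the least amplification is between $\sqrt\Delta$ and $\Delta$, up to logarithms. Among the $\ell_q$ norms with $q$ fixed, only $q=2$ avoids a polynomial loss in $d$.

The customary measure in multi-armed bandits is the variation of the mean rewards. It corresponds to $\|\theta\|=\max_s|\langle X_s,\theta\rangle|$, which is a norm on the span of the design. Theorem 2(a) gives amplification $(1+\epsilon)\sqrt d$ for it. Below this order, confidence bounds can fail completely.

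**Theorem 3.** *Let $k=\lceil\log_2(H+1)\rceil$ and $1\le A\le\sqrt d/(6k^2)$. There is a design in $\mathbb R^d$ on which every rule with amplification $A$ for the reward variation has $W\ge H/23$.*

Theorems 2 and 3 limit confidence bounds. They are not lower bounds on regret.

### 3.5 Dynamic Regret

**Bandits.** In each round, an adaptive adversary reveals a nonempty set $\mathcal X_t\subseteq\mathcal X$. It may choose $\theta_t$ after seeing the arm.

Run Algorithm 1 with $\epsilon=1$ and the radius of Theorem 1(a) at confidence parameter $\delta/T$. Restart it every $H$ rounds. Play an arm that maximizes $\hat\mu_t(x)+w_t(x)$ over $\mathcal X_t$ to within $1/T$. This is the RestartUCB scheme of Zhao et al. (2021) with its estimate and width replaced.

**Theorem 4.** *With probability at least $1-\delta$,*

$$\textnormal{D-Regret}_T\le4HP_T+28\lceil T/H\rceil\beta\sqrt{\Gamma H}+1.$$

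*Let $D=(1+R)d$. If $P_T\le P$ for a known $P>0$, then $H=\min\{T,\lceil(DT/P)^{2/3}\rceil\}$ gives regret $\tilde O(D^{2/3}T^{2/3}P^{1/3}+D\sqrt T)$.*

**Remark 3.** For constant $R$, this is the rate that the early papers claimed, and it matches the lower bound of Cheung et al. (2019) up to logarithms.

For a generalized linear bandit, suppose that the link has slope in $[c_\mu,k_\mu]$ on $[-1,1]$. Divide the rewards by $c_\mu$ and extend the rescaled link with slope $1$. The regret in mean rewards is then at most $k_\mu$ times the bound above, with $R/c_\mu$ in place of $R$.

**Linear mixture MDPs.** There are $T$ episodes of $L$ steps, with finite state and action sets. The initial state and the reward functions $r_{t,h}\in[0,1/L]$ are arbitrary and are revealed before each episode. The transition law at step $h$ of episode $t$ is

$$p_{t,h}(s'\mid s,a)=\langle\phi(s'\mid s,a),\theta_{t,h}\rangle,$$

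where $\phi$ is known and the parameters are deterministic with $\|\theta_{t,h}\|_2\le S$. Put $\phi_V(s,a)=\sum_{s'}\phi(s'\mid s,a)V(s')$, and assume $\|\phi_V(s,a)\|_2\le1$ whenever $V$ takes values in $[0,1]$. Let $P\ge\sum_{t,h}\|\theta_{t+1,h}-\theta_{t,h}\|_2$.

We use value-targeted regression (Ayoub et al., 2020). Keep one copy of Algorithm 1 for each step $h$, with $\epsilon=1$, $R=1/2$ and $\delta=1/(LT)$. Restart all copies every $H$ episodes. Before episode $t$, set $V_{t,L+1}=0$ and compute backwards

$$Q_{t,h}=r_{t,h}+(\hat\mu_{t,h}+w_{t,h})(\phi_{V_{t,h+1}}),\qquad V_{t,h}(s)=\operatorname{clip}_{[0,1]}\max_aQ_{t,h}(s,a).$$

Follow the greedy policy $\pi_t$. Give copy $h$ the arm $\phi_{V_{t,h+1}}(s_{t,h},a_{t,h})$ and the response $V_{t,h+1}(s_{t,h+1})$.

**Theorem 5.** *The expected regret against the optimal policy of each episode is at most*

$$4HP+28L\lceil T/H\rceil\beta\sqrt{\Gamma H}+1.$$

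*With $H$ tuned as in Theorem 4 for $D=Ld$, this is $\tilde O((Ld)^{2/3}T^{2/3}P^{1/3}+Ld\sqrt T)$.*

## 4 Analysis

### 4.1 Proof of Theorem 1

Fix one filter, with floor $\rho$. At an update, write

$$G=\Sigma^{-1},\qquad G^+=G+XX^\top,\qquad G'=(\Sigma')^{-1}.$$

By the Sherman–Morrison formula, the first two terms of $\Sigma'$ in (3) sum to $(G^+)^{-1}$. Hence $G'\preceq G^+$.

We show that the filter is updated rarely, and then bound separately the effects of drift and noise.

**Lemma 1.** *At all times $\Sigma\succeq\rho I$. The filter is updated at most $2\Gamma/(\epsilon\rho)$ times, and $\sum\log(1+s)\le3\Gamma/\epsilon$, where the sum is over its updates.*

*Proof.* Initially $\Sigma=S^2I\succeq\rho I$. If $\Sigma\succeq\rho I$ before an update, then

$$(G^+)^{-1}\succeq(\rho^{-1}I+XX^\top)^{-1}=\rho I-\frac{\rho^2XX^\top}{1+\rho\|X\|_2^2}.$$

So $\Sigma'\succeq\rho I$. The same hypothesis gives $X^\top G^+X\le\|X\|_2^2(1+\rho\|X\|_2^2)/\rho$. Applying the matrix determinant lemma twice,

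$$\det\Sigma'=\frac{\det\Sigma}{1+s}\Big(1+\frac{\rho^2X^\top G^+X}{1+\rho\|X\|_2^2}\Big)\le\frac{1+\rho}{1+s}\det\Sigma.$$

Since $G'\preceq G^+$ at each update, we always have $G\preceq S^{-2}I+\sum_{t\le H}X_tX_t^\top$. Telescoping gives

$$\sum\log\frac{1+s}{1+\rho}\le\log\det\Big(I+S^2\sum_{t\le H}X_tX_t^\top\Big)\le\Gamma.\tag{7}$$

The last step is the arithmetic–geometric mean inequality. It also holds with the rank $d_0$ in place of $d$.

The filter is updated only on arms that it does not cover. Thus $s>(1+2\epsilon)\rho$, and each term in (7) is at least $\log(1+\epsilon\rho)\ge\epsilon\rho/2$. The number $n$ of updates is therefore at most $2\Gamma/(\epsilon\rho)$. Finally, (7) gives $\sum\log(1+s)\le\Gamma+n\rho\le3\Gamma/\epsilon$. ∎

Let $(\hat\theta_t,\Sigma_t)$ be the state at the start of round $t$, and let $G_t=\Sigma_t^{-1}$. Define a map $U_t$ on error vectors as follows. If the filter is not updated in round $t$, then $U_t$ is the identity. Otherwise $U_t(\xi)$ is the unique $\xi'$ with

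$$G_t(\xi'-\xi)=\big(\eta_t-h_t(\langle X_t,\xi'\rangle)\big)X_t,\tag{8}$$

where $h_t(a)=g(\langle X_t,\theta_t\rangle+a)-g(\langle X_t,\theta_t\rangle)$. This is the first formula of (3), written for $\xi=\hat\theta-\theta_t$. Note that $h_t(0)=0$ and $(h_t(a)-h_t(b))(a-b)\ge(a-b)^2$.

The true error $\xi_t=\hat\theta_t-\theta_t$ satisfies

$$\xi_1=-\theta_1,\qquad\xi_{t+1}=U_t(\xi_t)+\theta_t-\theta_{t+1}.$$

We compare it with the sequence driven by noise alone, $\zeta_1=0$ and $\zeta_{t+1}=U_t(\zeta_t)$.

**Lemma 2.** *For every $t$, $\|\xi_t-\zeta_t\|_{G_t}\le1+P_t/\sqrt\rho$.*

*Proof.* At an update, put $e=\xi_t-\zeta_t$ and $e'=U_t(\xi_t)-U_t(\zeta_t)$. Subtract the two instances of (8) and take the inner product with $e'$. The monotonicity of $h_t$ gives

$$\|e'\|_{G^+}^2=\|e'\|_G^2+\langle X,e'\rangle^2\le e'^\top Ge\le\|e'\|_{G^+}\|e\|_G.$$

Hence $\|e'\|_{G'}\le\|e\|_G$. By Lemma 1, $G_{t+1}\preceq I/\rho$, so the subsequent drift adds at most $\|\theta_{t+1}-\theta_t\|_2/\sqrt\rho$. The initial value is $\|\theta_1\|_2/S\le1$. ∎

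**Lemma 3.** *With probability at least $1-\delta'$, for all $t$,*

$$\|\zeta_t\|_{G_t}^2\le R^2\big(3\Gamma/\epsilon+2\log(1/\delta')\big).$$

*Proof.* At an update, put $a=\langle X,\zeta\rangle$ and $b=\langle X,\zeta'\rangle$. Take the inner product of (8) with $2\zeta'$ and use $h_t(b)b\ge b^2$:

$$\|\zeta'\|_G^2-\|\zeta\|_G^2+\|\zeta'-\zeta\|_G^2\le2\eta b-2b^2.$$

By Cauchy–Schwarz, $\|\zeta'-\zeta\|_G^2\ge(b-a)^2/s$. Also $\|\zeta'\|_{G'}^2\le\|\zeta'\|_G^2+b^2$. Therefore

$$\|\zeta'\|_{G'}^2-\|\zeta\|_G^2\le\eta^2-(\eta-b)^2-\frac{(b-a)^2}{s}\le\eta^2-\frac{(\eta-a)^2}{1+s}.$$

A Gaussian integral gives

$$\frac1{\sqrt{1+s}}\exp\Big(\frac{\eta^2-(\eta-a)^2/(1+s)}{2R^2}\Big)=\mathbb E_{z\sim N(a,R^2s)}\exp\Big(\frac{2\eta z-z^2}{2R^2}\Big).$$

The numbers $a$ and $s$, and the decision to update, are $\mathcal F_{t-1}$-measurable. By sub-Gaussianity, the right side has conditional expectation at most $1$. Thus

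$$\exp\big(\|\zeta_t\|_{G_t}^2/(2R^2)\big)\prod_{\text{updates before }t}(1+s)^{-1/2}$$

is a nonnegative supermartingale starting at $1$. Ville's inequality and Lemma 1 finish the proof. ∎

*Proof of Theorem 1.* (a) Apply Lemma 3 to each filter with $\delta'=\delta/(J+1)$. Suppose that $x$ has level $j\ge0$. Filter $j$ covers $x$, so Lemmas 2 and 3 give

$$|\langle x,\xi_t\rangle|\le\|x\|_{\Sigma_t}\|\xi_t\|_{G_t}\le(1+\epsilon)\sqrt{\rho_j}\Big(\frac{P_t}{\sqrt{\rho_j}}+\beta\Big)\le(1+\epsilon)P_t+w_t(x).$$

At level $-1$, the error is at most $1\le w_t(x)$.

(b) A round of level $i<J$ updates filter $i+1$. By Lemma 1, for $j<J$ the number of rounds of level at most $j$ is at most

$$\frac{2\Gamma}{\epsilon}\big(1+4+\dots+4^{j+1}\big)\le\frac{11\Gamma}{\epsilon}4^j.$$

This also holds for $j=J$, because $H\le4^J$ and $\Gamma\ge\log2$. A width of at least $u$ requires $4^j\le4\beta^2/u^2$, which proves the first bound in (5). It follows that the $i$-th largest width is at most $\beta\sqrt{44\Gamma/(\epsilon i)}$. Summing over $i$ proves the second.

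(c) Now all levels and all matrices $\Sigma_t$ are deterministic, and an update reads $\zeta'=(G^+)^{-1}(G\zeta+\eta X)$. We claim that

$$\mathbb Ee^{\langle v,\zeta_t\rangle}\le\exp\big(R^2\|v\|_{\Sigma_t}^2/2\big)\qquad\text{for all }v.$$

This is true at $t=1$. For the inductive step, put $y=(G^+)^{-1}v$ and integrate out $\eta$ first. The resulting exponent is $R^2/2$ times

$$\|Gy\|_\Sigma^2+\langle y,X\rangle^2=v^\top(G^+)^{-1}v\le\|v\|_{\Sigma'}^2.$$

A union bound over $t$ now gives $|\langle X_t,\zeta_t\rangle|\le R\|X_t\|_{\Sigma_t}\sqrt{2\log(2H/\delta)}$ for the filter that answers the query $X_t$. Combine this with Lemma 2 as in part (a). ∎

### 4.2 Proof of Theorems 2 and 3

Both lower bounds construct long sequences of arms in which a short path can hide a large reward until its arm is played.

**Lemma 4.** *Let $x_1,\dots,x_n$ lie in the dual unit ball, and let $B\ge1$. Suppose that for each $i$ there are $\theta^i_1,\dots,\theta^i_i$ of norm at most $B$ such that*

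$$\langle x_l,\theta^i_l\rangle=\mathbf 1\{l=i\}\quad(l\le i),\qquad\sum_{l<i}\|\theta^i_{l+1}-\theta^i_l\|\le\frac1{2A}.$$

*If $H\ge nB^2$, then there is a design made of these arms on which every rule with amplification $A$ has $W\ge\sqrt{nH}/23$.*

*Proof.* Let $b=\lfloor H/n\rfloor\ge H/(2n)$. Play the arms in order, each for a block of $b$ rounds, and pad the design with $x_n$. Put $\tau=1/(2\sqrt b)$, so that $\tau B\le1$.

Fix a round $t$ in block $i$. Compare the zero path with the path that equals $\tau\theta^i_l$ in block $l\le i$ and is constant afterwards. Before round $t$, their mean rewards differ in at most $b$ rounds, each time by $\tau$. The KL divergence between the two laws is at most $1/8$, so their total variation distance is at most $1/4$.

Under the zero path, $|\hat\mu_t|\le w_t$ with probability at least $0.9$. Under the other path, $|\hat\mu_t-\tau|\le\tau/2+w_t$ with probability at least $0.9$. Hence both inequalities hold under the zero path with probability at least $0.55$. Together they imply $w_t\ge\tau/4$. Therefore

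$$W\ge nb\tau/8=n\sqrt b/16\ge\sqrt{nH}/23.\qquad∎$$

Say that $v_1,\dots,v_N$ form a *$\kappa$-system* in a normed space if they lie in its unit ball and $\|\sum a_iv_i\|\ge\kappa\sum|a_i|$ for all scalars $a_i$. In dimension $d$, such a system has $N\le d$ and $\kappa\le1$.

**Lemma 5.** *Either $\|\cdot\|$ or $\|\cdot\|_*$ has a $\kappa$-system of size $N_0$ with*

$$\Lambda:=\kappa\sqrt{N_0}\ge c\sqrt\Delta/\log^{1.6}(2d).$$

*For the $\ell_q$ norm, one can take $\Lambda=d^{|1/2-1/q|}$.*

*Proof.* By Theorem 6 in the appendix, one of the two norms has Gaussian type 2 constant at least $c\sqrt\Delta$. Work in that norm. Take nonzero vectors $v_i$ that attain at least half of this constant, scaled so that every $\|v_i\|\ge1$.

Replace $v_i$ by $k_i=\lceil\|v_i\|^2\rceil$ copies of $v_i/\sqrt{k_i}$. This preserves the law of the Gaussian sum. It produces $n\le2\sum\|v_i\|^2$ vectors in the unit ball. By the equivalence of Gaussian moments, their Gaussian sum has expected norm at least $c\sqrt{\Delta n}$.

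Theorem 7 now yields a $\kappa$-system with $\kappa\sqrt{N_0}\log^{1.6}(2/\kappa)\ge c\sqrt\Delta$. Since $N_0\le d$ and $\kappa\log^{1.6}(2/\kappa)\le C\sqrt\kappa$, we get $\kappa\ge c/d$. So $\log(2/\kappa)\le C\log(2d)$.

For $\ell_q$, let $p$ be the smaller of $q$ and its conjugate exponent. The standard basis is a $d^{1/p-1}$-system in $\ell_p$, and $1/p-1/2=|1/2-1/q|$. ∎

*Proof of Theorem 2.* Use coordinates in which (6) holds.

(a) The arms lie in the Euclidean unit ball and $\|\theta_t\|_2\le\Delta$. The Euclidean path-length is at most $\Delta$ times the path-length in $\|\cdot\|$. Apply Theorem 1(b) and (c) with $S=\Delta$, $R=1$ and $\delta=0.1$.

(b) Take the system from Lemma 5. It suffices to prove

$$W\ge\frac{c\Lambda}{A\sqrt{\log(2d)}}\sqrt{d_0H}.\tag{9}$$

If $\Lambda\le28A\sqrt{\log(2d)}$, apply Lemma 4 to one arm of dual norm $1$, with $B=1$. This gives (9) with $d_0=1$.

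Otherwise $N_0\ge\Lambda^2>3$. Set

$$N=\lfloor N_0/3\rfloor,\qquad k=\Big\lceil\frac{64A^2\log(2d)}{\kappa^2}\Big\rceil,\qquad m=\lfloor N/k\rfloor.$$

Then $N/k\ge\Lambda^2/(768A^2\log(2d))>1$, so $m\ge\Lambda^2/(1536A^2\log(2d))$.

*Step 1: vectors that cancel correlations.* By Lemma 6 in the appendix, there are Euclidean unit vectors $u_1,\dots,u_N\in\mathbb R^k$ with $|\langle u_l,u_i\rangle|\le\kappa/(4A)$ for $l\ne i$. Define

$$M_{li}=-4A\langle u_l,u_i\rangle\mathbf 1\{l\ne i\},$$

so that $|M_{li}|\le\kappa$. There are vectors $y_l$ and $\vartheta_i$ with

$$\|y_l\|_*\le1,\qquad\|\vartheta_i\|\le1,\qquad\langle y_l,\vartheta_i\rangle=M_{li}.$$

Indeed, take $N$ members of the $\kappa$-system as one of the two families. Any assignment of values in $[-\kappa,\kappa]$ to them defines a functional of norm at most $1$ on their span. The Hahn–Banach theorem supplies the other family.

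*Step 2: the design.* The orthogonal complement of all the $y_l$ and $\vartheta_i$ has dimension at least $d-2N\ge N\ge mk$. It therefore contains $m$ mutually orthogonal isometric copies $(u^a_l)_{l\le N}$ of the family $(u_l)$, for $a=1,\dots,m$. Define

$$x_{a,l}=\tfrac12\big(y_l+u^a_l/\Delta\big),$$

and order these arms first by $a$ and then by $l$. They lie in the dual unit ball by (6). There are $n=mN$ of them, and their rank is $d_0\le N+mk\le2N$.

*Step 3: the hiding paths.* For the target $(a,i)$, use the parameter $2\Delta u^a_i$ in all groups before $a$. It is orthogonal to every arm in those groups. In group $a$, use $2\Delta u^a_i+\vartheta_i/(2A)$. Its inner product with $x_{a,l}$ is

$$\langle u_l,u_i\rangle+M_{li}/(4A)=\mathbf 1\{l=i\}.$$

The path makes at most one jump, of norm at most $1/(2A)$. Its parameters have norm at most $B=3\sqrt d$. Moreover $nB^2\le9N^2d\le d^3\le H$. Lemma 4 gives

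$$W\ge\frac{\sqrt{mNH}}{23}\ge\frac{\sqrt{m/2}}{23}\sqrt{d_0H},$$

which is (9). ∎

*Proof of Theorem 3.* The hypothesis implies $d\ge k$, so $d'=\lfloor d/k\rfloor\ge d/(2k)$. By Lemma 6, there are unit vectors $u_1,\dots,u_H\in\mathbb R^{d'}$ with

$$|\langle u_s,u_t\rangle|\le2\sqrt{(\log H)/d'}\le3k/\sqrt d\qquad(s\ne t).$$

Let $b_t\in\{0,1\}^k$ be the binary expansion of $t$, and put $X_t=u_t\otimes b_t$.

Fix $t$. For $s<t$, let $j(s)$ be the most significant position at which $s$ and $t$ differ. At that position $b_t$ has a one and $b_s$ has a zero. As $s$ increases, its common prefix with $t$ cannot shorten, so $j(s)$ changes fewer than $k$ times. Put $j(t)=j(t-1)$, or take the nonzero position of $b_1$ if $t=1$.

Define $\theta^t_s=u_t\otimes e_{j(s)}$. Projecting these vectors onto the span of the design changes none of the quantities below. We have $\|\theta^t_s\|\le1$ and

$$\langle X_s,\theta^t_s\rangle=\langle u_s,u_t\rangle\,b_s(j(s))=\mathbf 1\{s=t\}.$$

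A move from position $j$ to position $j'$ changes the mean reward of $X_l$ by

$$\langle u_l,u_t\rangle\big(b_l(j')-b_l(j)\big).$$

This vanishes for $l=t$, because both bits of $t$ equal one. For every other $l$, its absolute value is at most $3k/\sqrt d$. The total reward variation is thus at most $3k^2/\sqrt d\le1/(2A)$. Apply Lemma 4 with $n=H$ and $B=1$. ∎

### 4.3 Revisiting the Least Squares Width

The example of Zhao et al. (2021) concerns one estimator. A similar design shows that its $\sqrt H$ factor affects every estimator that keeps the usual width.

**Proposition 1.** *Let $A\ge1$, $\lambda>0$ and $H=2n+1$. There is a design in $\mathbb R^2$ with the following property. If a rule has Euclidean amplification $A$ and reports $w_H=\beta\|X_H\|_{V^{-1}}$, where $V=\lambda I+\sum_{s<H}X_sX_s^\top$, then $A\beta\ge\sqrt n/46$.*

*Proof.* Put $a=1/(2A)$. Play $e_1/2$ for $n$ rounds, then $(e_1+ae_2)/2$ for $n$ rounds, and finally $X_H=e_2$. Since $e_2$ is a combination of the earlier arms with coefficients $\pm2/(an)$, we have $\|e_2\|_{V^{-1}}^2\le8/(a^2n)$.

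Consider the path that equals $e_2/2$ in the first $n$ rounds and $(e_2-ae_1)/2$ afterwards. It has length $a/2$ and final mean reward $1/2$. Its first $2n$ rewards have the same law as under the zero path. The guarantees for the two paths therefore hold together with positive probability, which forces $1/2\le Aa/2+2w_H$. Hence $1/4\le4\sqrt8\,A\beta/\sqrt n$. ∎

### 4.4 Proof of Theorems 4 and 5

*Proof of Theorem 4.* By a union bound, (4) holds in all epochs with probability at least $1-\delta$. Let $P(\mathcal E)$ be the path-length within an epoch $\mathcal E$. For $t\in\mathcal E$ and $x\in\mathcal X_t$,

$$\begin{aligned}
\langle x,\theta_t\rangle&\le\hat\mu_t(x)+w_t(x)+2P(\mathcal E)\\
&\le\hat\mu_t(X_t)+w_t(X_t)+2P(\mathcal E)+1/T\\
&\le\langle X_t,\theta_t\rangle+2w_t(X_t)+4P(\mathcal E)+1/T.
\end{aligned}$$

Sum over rounds and apply (5) in each epoch. This proves the first bound.

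Since $\beta\sqrt\Gamma=\tilde O(D)$, substituting $H$ gives the second bound when $P\le DT$. When $P>DT$, it follows from the trivial bound $2T$. ∎

*Proof of Theorem 5.* Given the history up to the action at step $h$, the response lies in $[0,1]$ and has mean $\langle\phi_{V_{t,h+1}}(s_{t,h},a_{t,h}),\theta_{t,h}\rangle$. So Theorem 1 applies to each copy.

Fix an episode $t$, and let $b_h$ be twice the path-length of $\theta_{\cdot,h}$ in its epoch. Let $E_t$ be the event that (4) holds at time $t$ for all copies and all queries. This event is determined before the episode and has probability at least $1-1/T$. On it,

$$-b_h\le Q_{t,h}-r_{t,h}-p_{t,h}V_{t,h+1}\le b_h+2w_{t,h}(\phi_{V_{t,h+1}}).$$

The left inequality and backward induction give $V^*_{t,h}\le V_{t,h}+\sum_{i\ge h}b_i$. Clipping preserves this because $V^*_{t,h}\le1$.

At the greedy action, the right inequality gives

$$V_{t,h}\le r_{t,h}+p_{t,h}V_{t,h+1}+b_h+2w_{t,h}(\phi_{V_{t,h+1}}).$$

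Clipping preserves this because the right side is nonnegative. Unrolling it along $\pi_t$, we obtain on $E_t$

$$V^*_{t,1}(s_{t,1})-V^{\pi_t}_{t,1}(s_{t,1})\le2\sum_hb_h+2\,\mathbb E_t\sum_hw_{t,h}\big(\phi_{V_{t,h+1}}(s_{t,h},a_{t,h})\big),$$

where $\mathbb E_t$ conditions on the start of the episode. Off $E_t$, the left side is at most $1$. Take expectations, sum over episodes, and apply (5) to each copy in each epoch. The tuning is as in Theorem 4. ∎

## 5 Conclusion

The drift bound that least squares fails to satisfy holds, with factor $1+\epsilon$, for a recursive estimator with floors on its covariance. The widths remain of stationary order, so the simple optimistic proofs of dynamic regret go through. For norms far from Euclidean, no estimator has both properties.

Two questions remain open. We do not know whether the factor can be exactly $1$ with widths of the same order. For general norms, there is a gap between $\sqrt\Delta$ and $\Delta$ in Theorem 2. Note also that, although the estimator needs no knowledge of the drift, the tuned regret bounds use a bound on the path-length to choose the restarting period.

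## Appendix A: Technical Lemmas

Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians. The Gaussian type 2 constant $T_2(E)$ of a normed space $E$ is the least number such that

$$\Big(\mathbb E\Big\|\sum_i\gamma_iv_i\Big\|^2\Big)^{1/2}\le T_2(E)\Big(\sum_i\|v_i\|^2\Big)^{1/2}$$

for all finite families in $E$. By the equivalence of Gaussian moments, the left side is at most $C\,\mathbb E\|\sum_i\gamma_iv_i\|$.

The next statement combines Kwapień's theorem with the duality between type and cotype.

**Theorem 6** (Kwapień, 1972; see Tomczak-Jaegermann, 1989). *Every finite-dimensional normed space $E$ satisfies $\Delta\le C\,T_2(E)\,T_2(E^*)$.*

**Theorem 7** (Mendelson and Vershynin, 2003, Theorem 3). *Let $v_1,\dots,v_n$ lie in the unit ball of a Banach space, and suppose that $\mathbb E\|\sum_i\gamma_iv_i\|\ge\alpha n$ for some $\alpha>0$. Then there are $\sigma,\kappa\in(0,1]$ with*

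$$\sigma\kappa\log^{1.6}(2/\kappa)\ge c\alpha$$

*such that some subfamily of size at least $\sigma^2n$ is a $\kappa$-system.*

**Lemma 6.** *For all $N,k\ge1$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^k$ with $|\langle u_i,u_l\rangle|\le2\sqrt{(\log N)/k}$ for $i\ne l$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs. ∎
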